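# Price of Dependence: Additive Utilities Determine the Ex Ante Adaptivity Gap over a Matroid up to a Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider maximizing a monotone submodular function of picked items and their states, where the states have an arbitrary joint distribution. For every prior and every matroid, we determine the worst-case adaptivity gap up to a factor of six when the adaptive policy need only be feasible in expectation (ex ante). If $\Lambda$ is the largest gap of an additive utility, then the largest gap of a monotone submodular utility lies between $\Lambda$ and $5\Lambda+1$. Non-adaptive greedy achieves the upper bound, which also holds against policies that are always feasible. Under hard cardinality constraints, the same equivalence holds for every class of priors closed under independent products, although it can fail for a single prior.

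For cardinality constraints we also obtain explicit bounds. The gap is at most $1+5/(1-c)$ for full-support priors with Dobrushin coefficient $c<1$. It is $O(\lambda(1+\log(1/p)))$ when the states quantize the coordinates of a nondegenerate Gaussian vector, where $\lambda$ is the largest eigenvalue of the correlation matrix and $p$ is the smallest state probability.

## 1. Introduction

In stochastic submodular maximization, a decision maker picks items one at a time, sees the random state of each picked item, and earns a submodular function of the results. For example, the items may be sensors, and a state may be the set of targets that a sensor turns out to cover. The *adaptivity gap* is the factor lost by fixing all picks in advance. For independent states it is at most $e/(e-1)$ over a matroid (Asadpour and Nazerzadeh 2016) and at most $2$ under prefix-closed constraints (Bradac et al. 2019, improving Gupta et al. 2017).

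Sensors that share an environment are not independent, and with dependence the gap can be linear in the number of items (Asadpour and Nazerzadeh 2016). The closest work to ours is Tang (2019), who formulated stochastic submodular maximization with dependent items (SSMDI) and bounded its gap through two degrees of independence, $\kappa$ and $\gamma$. Both are worst-case ratios of marginal values over all possible observations, so one rare observation can make them arbitrarily small.

Other approaches have different limits. Golovin and Krause (2011) analyze adaptive policies under adaptive submodularity. Fujii and Sakaue (2019) bound the gap under a budget of $k$ items, but through a supermodularity ratio that can be $1/k$ even for independent items. Work on pricing and prophet inequalities under Markov random fields (Cai and Oikonomou 2021, Livanos et al. 2024) uses a parameter that bounds likelihood ratios pointwise. Ghuge et al. (2026) treat certification problems under arbitrary correlations, where they compare with the best non-adaptive policy. None of these results characterizes the priors that have a small gap.

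We give such a characterization. Dependence has two costs: it lets an adaptive policy locate valuable states, and it can make the items of a fixed set redundant. Additive utilities appear to measure only the first. We show that the additive gap controls both, and that the two costs add rather than multiply.

- For every prior and matroid, the ex ante gap over monotone submodular utilities lies in $[\Lambda,5\Lambda+1]$, where $\Lambda$ is the ex ante gap over additive utilities. Other downward-closed constraints lose a rounding factor (Theorem 1 and Corollary 1).
- The same equivalence holds under hard cardinality constraints for every product-closed class of priors (Theorem 2). It fails without product closure (Proposition 3).
- Under cardinality constraints, the gap is at most linear in the total influence on one item, even when influence is measured in squared Hellinger distance (Theorem 3). This gives, to our knowledge, the first constant gap under Dobrushin's condition, where $\kappa$ and $\gamma$ can be arbitrarily close to zero.
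- For quantized Gaussian fields under cardinality constraints, the gap is at most linear in the top eigenvalue and logarithmic in the inverse of the smallest state probability (Theorem 4).

## 2. Preliminaries

### 2.1. Submodular Function and Multilinear Extension

For a set function $f$, write $f(u\mid B)=f(B\cup\{u\})-f(B)$. The function is *monotone submodular* if $f(u\mid B)$ is nonnegative and nonincreasing in $B$. We always normalize $f(\emptyset)=0$. The next lemma uses the classical marginal vector of Edmonds (1970).

**Lemma 1.** *Let $f$ be monotone submodular. For every set $A$ there are shares $\beta_u\ge0$, $u\in A$, that sum to $f(A)$ and satisfy*
$$\sum_{u\in A}\big(\beta_u-f(u\mid B)\big)_+\le f(B)\qquad\text{for every set }B.$$

*Proof:* Order $A$, and let $\beta_u$ be the marginal value of $u$ with respect to its predecessors. Let $T$ be the set of $u\in A$ with $\beta_u>f(u\mid B)$. Submodularity and monotonicity give
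$$\sum_{u\in T}\beta_u\le f(T)\le f(B)+\sum_{u\in T}f(u\mid B).\qquad\Box$$

The *multilinear extension* of a set function $F$ is $G(x)=\mathbb E[F(R)]$, where $R$ contains each $e$ independently with probability $x_e$. If $F$ is monotone submodular, then $\nabla G\ge0$ and $G$ is concave along nonnegative directions (Calinescu et al. 2011).

### 2.2. Constraints

Let $\mathcal I$ be a downward-closed family that contains all singletons, and let $P_{\mathcal I}=\mathrm{conv}\{\mathbf 1_S:S\in\mathcal I\}$. For $x\ge0$ put
$$\|x\|=\min\{t\ge0:x\in tP_{\mathcal I}\}.$$
This function is monotone, subadditive and positively homogeneous. By linear programming duality,
$$\|x\|=\max\Big\{\langle\omega,x\rangle:\ \omega\ge0,\ \sum_{e\in S}\omega_e\le1\text{ for all }S\in\mathcal I\Big\}.\tag{1}$$

We say that $\mathcal I$ has *rounding factor* $\alpha>0$ if, for every monotone submodular $F$ and every $x\in P_{\mathcal I}$, some $S\in\mathcal I$ has $F(S)\ge\alpha G(x)$. Matroids have rounding factor $1$ (Calinescu et al. 2011). A monotone $\alpha$-balanced contention resolution scheme gives rounding factor $\alpha$ (Chekuri et al. 2014).

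## 3. Notations and Problem Formulation

### 3.1. Items and States

There are $m$ items, forming a set $E$, and a finite set $O$ of states. The realization $\Phi\in O^E$ is drawn from a known prior $\mathcal D$. For $S\subseteq E$, let $\Phi_S=\{(e,\Phi_e):e\in S\}$. For a pair $u=(e,o)$, let $p_u=\Pr[\Phi_e=o]$. We condition only on events of positive probability, and maxima over states are restricted accordingly.

### 3.2. Utility Function and Problem Formulation

As in Tang (2019), a *utility* is a monotone submodular function $f$ on the subsets of $E\times O$. It is *additive* if $f(A)=\sum_{u\in A}\omega_u$ for some weights $\omega_u\ge 0$. The value of a fixed set of items is $F(S)=\mathbb E[f(\Phi_S)]$, which is again monotone submodular.

A *policy* $\pi$ repeatedly picks a new item and observes its state, or stops. It may use random bits independent of $\Phi$. Let $E(\pi)$ be the random set that it picks, and put
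$$f(\pi)=\mathbb E[f(\Phi_{E(\pi)})],\qquad y_e(\pi)=\Pr[e\in E(\pi)].$$

The policy is *feasible* if $E(\pi)\in\mathcal I$ always. It is *ex ante feasible* if $y(\pi)\in P_{\mathcal I}$. For a cardinality constraint, ex ante feasibility means picking at most $k$ items in expectation. Define
$$\mathrm{Gap}(\mathcal D,\mathcal I)=\sup_f\ \frac{\max_{\pi\text{ feasible}}f(\pi)}{\max_{S\in\mathcal I}F(S)},$$
where the supremum is over utilities with a nonzero denominator. Define $\mathrm{Gap}^{\rm ea}(\mathcal D,\mathcal I)$ in the same way with ex ante feasible policies. Every feasible policy is ex ante feasible, so $\mathrm{Gap}\le\mathrm{Gap}^{\rm ea}$.

### 3.3. More Notations and Targeting Ratio

The following quantity measures how reliably a policy can catch an item in a chosen state:
$$z_e(\pi)=\max_o\ \Pr[e\in E(\pi)\mid\Phi_e=o].$$

**Definition 1 (Targeting Ratio).** $\Lambda(\mathcal D,\mathcal I)=\max\{\|z(\pi)\|:\ y(\pi)\in P_{\mathcal I}\}$.

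The maximum exists because policies are mixtures of finitely many decision trees. Picking a single item shows that $\Lambda\ge1$. For independent items, $z=y$ and $\Lambda=1$. More generally, if no observations of other items raise the probability of an item's state by more than a factor $L$, then $z\le Ly$ and $\Lambda\le L$.

Running a policy with some probability, and otherwise picking nothing, scales $y$ and $z$ equally. Therefore every policy $\sigma$, feasible or not, satisfies
$$\|z(\sigma)\|\le\Lambda\max\{1,\|y(\sigma)\|\}.\tag{2}$$

**Proposition 1.** *$\Lambda(\mathcal D,\mathcal I)$ equals the largest ex ante gap of an additive utility.*

*Proof:* Given weights $\omega_u$, put $\bar\omega_e=\sum_o p_{(e,o)}\omega_{(e,o)}$, so that $F(S)=\sum_{e\in S}\bar\omega_e$. Then
$$f(\pi)\le\langle\bar\omega,z(\pi)\rangle\le\|z(\pi)\|\max_{S\in\mathcal I}F(S).$$

Conversely, let $\pi$ attain $\Lambda$, and let $\omega$ attain (1) for $x=z(\pi)$. For each $e$, let $u(e)$ be a pair attaining $z_e(\pi)$. Give it weight $\omega_e/p_{u(e)}$, and give all other pairs weight zero. Then $f(\pi)=\Lambda$, while $F(S)\le1$ on $\mathcal I$. $\Box$

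## 4. Algorithm Design

The non-adaptive policy picks a fixed set $S^g$. It does not need to know $\Lambda$.

**Matroids.** Start from $S=\emptyset$. While $S$ is not a basis, add an item $e\notin S$ that maximizes $F(e\mid S)$ subject to $S\cup\{e\}\in\mathcal I$. Call the result $S^g$, and set $R=S^g$. This takes $O(m^2)$ evaluations of $F$.

**Other families.** Let $x^*$ maximize $G$ over $P_{\mathcal I}$, and let $R$ contain each $e$ independently with probability $x^*_e$. Round $x^*$ to a set $S^g\in\mathcal I$ with $F(S^g)\ge\alpha G(x^*)$. We use this version only to bound the gap and make no claim about its running time.

In both cases, $R$ is independent of $\Phi$ and its vector of marginals lies in $P_{\mathcal I}$. Put
$$V=\mathbb E[F(R)],\qquad w_e=\mathbb E[F(e\mid R)].$$
We need one standard property of these constructions (Fisher et al. 1978, Chekuri et al. 2014).

**Lemma 2.** *For all $x\ge0$, we have $\langle w,x\rangle\le\|x\|\,V$.*

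*Proof:* It suffices to treat $x\in P_{\mathcal I}$.

For a matroid of rank $r$, it suffices to treat $x=\mathbf 1_T$ with $T$ a basis. Let $S_i$ be the first $i$ greedy picks. Applying the augmentation axiom for $i=r,\dots,1$, list $T$ as $t_1,\dots,t_r$ so that $t_i\notin S_{i-1}$ and $S_{i-1}\cup\{t_i\}\in\mathcal I$. Then
$$w_{t_i}\le F(t_i\mid S_{i-1})\le F(S_i)-F(S_{i-1}).$$
Summing over $i$ gives the claim.

For other families, $w_e=(1-x_e^*)\,\partial_eG(x^*)\le\partial_eG(x^*)$. Optimality of $x^*$ and concavity of $t\mapsto G(tx^*)$ give
$$\langle\nabla G(x^*),x\rangle\le\langle\nabla G(x^*),x^*\rangle\le G(x^*)=V.\qquad\Box$$

## 5. Performance Analysis

**Theorem 1.** *Let $\mathcal D$ be any prior, let $\mathcal I$ have rounding factor $\alpha$ (with $\alpha=1$ for a matroid), and let $\Lambda=\Lambda(\mathcal D,\mathcal I)$. For every utility $f$ and every ex ante feasible policy $\pi$,*
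$$F(S^g)\ge\frac{\alpha}{5\Lambda+1}\,f(\pi).$$

For independent items, one compares $\pi$ with a non-adaptive run on an independent realization (Gupta et al. 2017, Bradac et al. 2019). With dependence, that comparison breaks down for a pair $u$ whose occurrence makes some outcomes of $\Phi_R$ much more likely. But those outcomes then predict $u$, and a two-round policy can exploit the prediction. The targeting ratio therefore limits the extent of the breakdown.

*Proof:* Since $F(S^g)\ge\alpha V$, it suffices to show that $f(\pi)\le(5\Lambda+1)V$.

Let $\mu$ be the law of the random set of pairs $\Phi_R$. For $u=(e,o)$, let $\mu_u$ be its law conditioned on $\Phi_e=o$. Define
$$d_u=\sum_B\big(\mu_u(B)-2\Lambda\mu(B)\big)_+\in[0,1],\qquad w_u=\sum_B\mu_u(B)f(u\mid B).$$
Put $d_e=\max_o d_{(e,o)}$. The vectors $d$ and $w$ below are indexed by items. Because $R$ is independent of $\Phi$,
$$\sum_B\mu(B)f(B)=V,\qquad \sum_o p_{(e,o)}w_{(e,o)}=\mathbb E\big[f((e,\Phi_e)\mid\Phi_R)\big]=w_e.\tag{3}$$

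**Step 1: $\|d\|\le2\Lambda$.** For each $e$, choose a pair $u(e)$ attaining $d_e$, and put
$$\mathcal T_e=\{B:\mu_{u(e)}(B)>2\Lambda\mu(B)\},\qquad q_e=\mu(\mathcal T_e).$$
Let $\sigma$ be the policy that picks $R$, observes $\Phi_R$, and then picks every remaining item $e$ with $\Phi_R\in\mathcal T_e$.

We have $y_e(\sigma)\le\Pr[e\in R]+q_e$, so $\|y(\sigma)\|\le1+\|q\|$. Whenever $\Phi_R\in\mathcal T_e$, item $e$ is picked in one of the two rounds. Hence
$$z_e(\sigma)\ge\mu_{u(e)}(\mathcal T_e)=d_e+2\Lambda q_e.$$
By (2),
$$\|d+2\Lambda q\|\le\Lambda(1+\|q\|).$$
The left side is at least $2\Lambda\|q\|$, so $\|q\|\le1$. It is also at least $\|d\|$, so $\|d\|\le2\Lambda$.

**Step 2: a bound for a fixed outcome.** Fix a set $A$ of pairs, each of positive probability, and take its shares $\beta_u$ from Lemma 1. The measure $\nu_u=\min\{\mu_u,2\Lambda\mu\}$ has total mass $1-d_u$. For every $B$ we have $\beta_u\le(\beta_u-f(u\mid B))_++f(u\mid B)$. Summing this against $\nu_u$ gives
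$$(1-d_u)\beta_u\le2\Lambda\sum_B\mu(B)\big(\beta_u-f(u\mid B)\big)_++w_u.$$
Now sum over $u\in A$, and apply Lemma 1 and (3):
$$\sum_{u\in A}(1-d_u)\beta_u\le2\Lambda V+\sum_{u\in A}w_u.\tag{4}$$
Since $0\le d_u\le1$, Lemma 1 also gives, for any set $B$,
$$\sum_{u\in A}d_u\beta_u\le f(B)+\sum_{u\in A}d_uf(u\mid B).\tag{5}$$

**Step 3: averaging.** Add (4) and (5), whose left sides sum to $f(A)$. Substitute $A=\Phi_{E(\pi)}$ and $B=\Phi_R$, using the same realization $\Phi$, and take expectations. By (3),
$$\mathbb E\sum_{u\in A}w_u=\sum_{e,o}p_{(e,o)}\Pr[e\in E(\pi)\mid\Phi_e=o]\,w_{(e,o)}\le\langle w,z(\pi)\rangle,$$
and
$$\mathbb E\sum_{u\in A}d_uf(u\mid\Phi_R)\le\sum_{e\in E}d_e\,\mathbb E\big[f((e,\Phi_e)\mid\Phi_R)\big]=\langle w,d\rangle.$$
Therefore
$$f(\pi)\le(2\Lambda+1)V+\langle w,z(\pi)+d\rangle.$$
Definition 1 and Step 1 give $\|z(\pi)+d\|\le3\Lambda$. By Lemma 2, the last term is at most $3\Lambda V$. $\Box$

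Together with Proposition 1, this gives the characterization.

**Corollary 1.** *For every prior $\mathcal D$ and every matroid $\mathcal I$,*
$$\Lambda(\mathcal D,\mathcal I)\le\mathrm{Gap}^{\rm ea}(\mathcal D,\mathcal I)\le5\Lambda(\mathcal D,\mathcal I)+1.$$
*For a family with rounding factor $\alpha$, the same holds with the upper bound divided by $\alpha$.*

## 6. Adaptivity Gap of SSMDI with Hard Cardinality Constraints

Let $\mathcal I_k=\{S:|S|\le k\}$ for an integer $k\ge1$. One parameter serves for all $k$.

**Definition 2 (Budget-Free Targeting Ratio).** $\Lambda(\mathcal D)=\max\{\|z(\pi)\|_1/\|y(\pi)\|_1:\ y(\pi)\ne0\}$.

Under mixing of policies, $y$ is linear and $z$ is convex, so a deterministic policy attains this maximum. For $\mathcal I_k$ we have $\|x\|=\max\{\|x\|_1/k,\|x\|_\infty\}$. Since $z_e\le1\le\Lambda(\mathcal D)$, it follows that $\Lambda(\mathcal D,\mathcal I_k)\le\Lambda(\mathcal D)$. Theorem 1 then gives
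$$\mathrm{Gap}(\mathcal D,\mathcal I_k)\le5\Lambda(\mathcal D)+1\qquad\text{for all }k,\tag{6}$$
and greedy achieves this ratio.

**Proposition 2.** *(a) For independent blocks of items, $\Lambda(\mathcal D_1\otimes\mathcal D_2)=\max\{\Lambda(\mathcal D_1),\Lambda(\mathcal D_2)\}$.*

*(b) $\Lambda(\mathcal D)$ does not increase if each state is replaced by $\Phi'_e=h_e(\Phi_e,\xi_e)$, where the $\xi_e$ are independent of each other and of $\Phi$.*

*Proof:* (a) The actions of a policy inside one block form a randomized policy for that block, with the other block serving as random bits. Adding the two resulting inequalities proves "$\le$". Policies confined to one block prove "$\ge$".

(b) A policy for $\Phi'$ is a randomized policy for $\Phi$. Whether it picks $e$ does not depend on $\xi_e$. Hence $\Pr[e\in E(\pi)\mid\Phi'_e=o']$ is an average of the numbers $\Pr[e\in E(\pi)\mid\Phi_e=o]$. $\Box$

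For a class $\mathcal C$ of priors, let $\mathrm{Gap}_{\rm sub}(\mathcal C)=\sup_{\mathcal D\in\mathcal C,\,k}\mathrm{Gap}(\mathcal D,\mathcal I_k)$. Let $\mathrm{Gap}_{\rm add}(\mathcal C)$ be the same supremum restricted to additive utilities. Both concern policies that never exceed the budget.

**Theorem 2.** *If $\mathcal C$ is closed under independent products, then*
$$\sup_{\mathcal D\in\mathcal C}\Lambda(\mathcal D)=\mathrm{Gap}_{\rm add}(\mathcal C)\le\mathrm{Gap}_{\rm sub}(\mathcal C)\le5\,\mathrm{Gap}_{\rm add}(\mathcal C)+1.$$
*In particular, every prior satisfies $\Lambda(\mathcal D)\le\sup_{N,k}\mathrm{Gap}(\mathcal D^{\otimes N},\mathcal I_k)\le5\Lambda(\mathcal D)+1$.*

*Proof:* By Proposition 1, Proposition 2(a) and (6), it suffices to find additive utilities on powers of $\mathcal D$ whose gaps approach $\Lambda(\mathcal D)$.

Let $\pi$ attain $\Lambda(\mathcal D)$, and put $Y=\|y(\pi)\|_1$. In each of $N$ copies and for each item $e$, give weight $1/p_{u(e)}$ to a pair $u(e)$ attaining $z_e(\pi)$. Give all other pairs weight zero. Every item has expected value $1$, so a set of at most $k$ items is worth at most $k$.

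Running $\pi$ on all copies earns $NY\Lambda(\mathcal D)$ in expectation and $O(N)$ in every realization. Fix $\varepsilon>0$, and stop this policy after $k=\lceil(1+\varepsilon)NY\rceil$ picks. By the law of large numbers, the stop interferes with probability $o(1)$, so it loses $o(N)$. Let $N\to\infty$ and then $\varepsilon\to0$. $\Box$

The next example shows that neither the ex ante relaxation in Corollary 1 nor product closure in Theorem 2 can simply be dropped.

**Proposition 3.** *For every integer $K\ge3$, there is a prior for which every additive utility has gap at most $5$ under every hard budget, while $\mathrm{Gap}(\mathcal D,\mathcal I_{K+1})\ge K/3$.*

*Proof:* Take a pointer item with uniform state $\theta\in\{1,\dots,K\}$, and $K$ groups of $K$ binary items. With probability $1/K$, independently of $\theta$, a *surge* puts all binary items in state $1$. Otherwise exactly one binary item is in state $1$, and it is uniform in group $\theta$.

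Let $f$ indicate that some binary item was found in state $1$. Picking the pointer and then group $\theta$ earns $1$. A fixed set of $K+1$ items earns at most $1/K+(K+1)/K^2\le3/K$.

Now fix an additive utility and a budget $k$, and let $U$ be the best value of a fixed feasible set. We bound the earnings of a feasible policy in three parts.

- The pointer contributes at most $U$.
- Each binary item is in state $0$ with probability at least $1/2$. So the $k$ largest weights on state $0$ sum to at most $2U$.
- Let $T$ be the sum of the $k$ largest weights on state $1$ of binary items. Then $T/K\le U$, and the surge contributes at most $T/K$. Without a surge, fix $\theta$ and the policy's random bits. Until it sees a binary item in state $1$, the policy follows a fixed list of at most $k$ items, so it earns at most $T/K$ in expectation.

The total is at most $5U$. $\Box$

## 7. Adaptivity Gap of SSMDI with Weakly Dependent Items

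By (6), a bound on $\Lambda(\mathcal D)$ bounds the gap for all utilities and all cardinality constraints. By Proposition 2(b), it also covers items that are independent noisy readings of a hidden field with prior $\mathcal D$.

### 7.1. Bounded Influence

Write $\mathrm{TV}(r,r')=\frac12\sum_i|r_i-r'_i|$ and $H^2(r,r')=\sum_i(\sqrt{r_i}-\sqrt{r'_i})^2$.

**Definition 3 (Total Influence).** Let $\psi$ range over partial realizations, and let $a$ and $b$ range over items not fixed by $\psi$. Put
$$\eta_{\rm TV}=\max_{\psi,a}\ \sum_{b\ne a}\max_o\ \mathrm{TV}\big(\mathrm{Law}(\Phi_a\mid\psi),\ \mathrm{Law}(\Phi_a\mid\psi,\Phi_b=o)\big).$$
Define $\eta_H$ in the same way with $H^2$ in place of $\mathrm{TV}$.

An item that changes each conditional probability by a factor within $1\pm\varepsilon$ contributes at most $\varepsilon^2$ to $\eta_H$. Thus $\eta_H$ tolerates many more weak influences than $\eta_{\rm TV}$.

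**Theorem 3.** *Every prior satisfies $\Lambda(\mathcal D)\le\min\{1+\eta_{\rm TV},\ 3+4\eta_H\}$.*

The proof uses a chain rule for these two distances. Hellinger chain rules of this kind appear in Jayram (2009) and Foster et al. (2024). We include a proof with the constants that we need.

**Lemma 3.** *Suppose a deterministic procedure makes a bounded number of observations, which are finite-valued or have densities. At a history $v$, let $r_v$ and $r'_v$ be the laws of the next observation under two measures $P$ and $P'$. Take these laws equal if $v$ is impossible under either measure. For every event $\mathcal E$ determined by the final history,*
$$P'(\mathcal E)\le P(\mathcal E)+\mathbb E_P\sum_v\mathrm{TV}(r_v,r'_v),$$
$$P'(\mathcal E)\le3P(\mathcal E)+4\,\mathbb E_P\sum_vH^2(r_v,r'_v).$$
*The sums run over the visited histories at which an observation is made.*

*Proof:* Let $s$ and $t$ be the probabilities of reaching $v$ under $P$ and $P'$, and drop the subscript $v$. Then
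$$\min\{s,t\}-\sum_i\min\{sr_i,tr'_i\}\le\min\{s,t\}\,\mathrm{TV}(r,r')\le s\,\mathrm{TV}(r,r').$$
Summed over all $v$, the left side telescopes to the total variation distance between the two laws of the final history. This proves the first claim.

For the second, let $\Psi(s,t)=st/(s+t)$, reading $0/0$ as $0$ throughout. The identity
$$(tr_i+sr_i')(sr_i+tr_i')=st(r_i-r_i')^2+(s+t)^2r_ir_i'$$
gives, for $s,t>0$,
$$\Psi(s,t)-\sum_i\Psi(sr_i,tr'_i)=\frac{s^2t^2}{(s+t)^2}\sum_i\frac{(r_i-r'_i)^2}{sr_i+tr'_i}\le\Psi(s,t)H^2(r,r')\le sH^2(r,r').$$
The first inequality uses $(\sqrt{r_i}+\sqrt{r'_i})^2\le(sr_i+tr'_i)(1/s+1/t)$. If $s=0$ or $t=0$, the left side is zero.

Now sum over $v$ and use $4\Psi(s,t)=s+t-(s-t)^2/(s+t)$. With $\ell$ ranging over final histories, we obtain
$$\sum_\ell\frac{(P(\ell)-P'(\ell))^2}{P(\ell)+P'(\ell)}\le4\,\mathbb E_P\sum_vH^2(r_v,r'_v).$$
Keep only the terms with $\ell\in\mathcal E$, and apply $(s-t)^2/(s+t)\ge t-3s$.

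For continuous observations, $s$ and $t$ are the densities of the history, and the sums become integrals. $\Box$

*Proof of Theorem 3:* Let $\pi$ be deterministic. Fix an item $b$ and a state $o$ attaining $z_b(\pi)$. Halt $\pi$ just before it picks $b$, and let $\mathcal E$ be the event that it is halted. Apply Lemma 3 with $P=\mathcal D$ and $P'=\mathcal D(\cdot\mid\Phi_b=o)$. Here $P(\mathcal E)=y_b$ and $P'(\mathcal E)=z_b$.

Sum the resulting inequalities over $b$. Consider a history $\psi$ at which $\pi$ picks $a$. It contributes only for items $b\neq a$ not fixed by $\psi$. Its total contribution to the sums of distances is therefore at most $P(\psi)\eta_{\rm TV}$, or $P(\psi)\eta_H$, respectively. The probabilities of all histories at which $\pi$ picks an item sum to $\|y\|_1$. Hence
$$\|z\|_1\le(1+\eta_{\rm TV})\|y\|_1\qquad\text{and}\qquad\|z\|_1\le(3+4\eta_H)\|y\|_1.\qquad\Box$$

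The first bound is tight. Take $n$ identical copies of a bit that equals $1$ with probability $\varepsilon$, so that $\eta_{\rm TV}\le n-1$. Picking one copy, and picking the rest if it equals $1$, shows that $\Lambda\ge n/(1+n\varepsilon)$.

Now suppose that $\mathcal D$ has full support. For $a\ne b$, let $C_{ab}$ be the largest total variation distance between the conditional laws of $\Phi_a$ given two configurations of $E\setminus\{a\}$ that differ only at $b$. Set $C_{aa}=0$. The *Dobrushin coefficient* is $c=\max_a\sum_bC_{ab}$.

**Corollary 2.** *If $\mathcal D$ has full support and $c<1$, then $\mathrm{Gap}(\mathcal D,\mathcal I_k)\le1+5/(1-c)$ for every $k$. Non-adaptive greedy achieves this ratio.*

*Proof:* We use the comparison argument of Dobrushin (1970). Fix $\psi$, an item $b$, and states $o,o'$. Let $J$ be the set of items other than $b$ that are not fixed by $\psi$.

Run the Gibbs samplers on $J$ for the conditions $(\psi,\Phi_b=o)$ and $(\psi,\Phi_b=o')$ together. At each step, both update the same uniformly random item, using an optimal coupling. Each sampler is irreducible, so a stationary law of the joint chain couples the two conditional laws. By stationarity and the triangle inequality, its disagreement probabilities satisfy
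$$\delta_a\le C_{ab}+\sum_{j\in J}C_{aj}\delta_j\qquad(a\in J).$$
Since $c<1$, iterating gives $\delta_a\le\sum_{n\ge1}(C^n)_{ab}$.

The law of $\Phi_a$ given $\psi$ is a mixture over $o'$, so this series also bounds the term for $b$ in Definition 3. The rows of $C^n$ sum to at most $c^n$. Hence $\eta_{\rm TV}\le c/(1-c)$, and the claim follows from Theorem 3 and (6). $\Box$

**Example 1.** Fix $c\in(0,1)$, and take $n>1/c$ independent pairs of bits $(a_i,b_i)$. Each bit equals $1$ with probability $1/n$, and both bits of a pair equal $1$ with probability $c/n$. The Dobrushin coefficient is at most $c$. For the utility that counts ones, the parameters of Tang (2019) satisfy $\kappa,\gamma\le1/(cn)$. The guarantees based on them deteriorate without limit as $n$ grows, while Corollary 2 gives a constant.

The example also shows that Corollary 2 does not extend to all matroids. Allow all the $a_i$ and at most one $b_i$, and count only the ones among the $b_i$. A fixed set earns at most $1/n$, while an adaptive policy earns at least $c(1-1/e)$.

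### 7.2. Gaussian Fields

For Gaussian dependence, no hypothesis on conditional distributions is needed.

**Theorem 4.** *Let $Z\sim N(0,\Sigma)$, where $\Sigma$ is positive definite with unit diagonal and largest eigenvalue $\lambda$. Let $\Phi_e=h_e(Z_e)$ for measurable maps $h_e$, and suppose that every state of positive probability has probability at least $p$. Then*
$$\Lambda(\mathcal D)\le\lambda\big(64\ln(1/p)+52\big).$$
*Hence $\mathrm{Gap}(\mathcal D,\mathcal I_k)=O(\lambda(1+\log(1/p)))$ for every $k$.*

*Proof:* Let $\pi$ be deterministic, and regard it as observing $Z_e$ itself. Given a history in which it has picked $S$, the field is Gaussian. The conditional variance of $Z_b$ is $1-v_b(S)$, where
$$v_b(S)=\Sigma_{bS}\Sigma_{SS}^{-1}\Sigma_{Sb}.$$
This quantity is nondecreasing in $S$ and equals $1$ when $b\in S$.

The matrix $\Sigma_{ES}\Sigma_{SS}^{-1}\Sigma_{SE}$ has rank at most $|S|$ and is at most $\Sigma$ in the semidefinite order. Its trace is therefore at most $\lambda|S|$. With $V_b=\mathbb E[v_b(E(\pi))]$, we get
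$$\sum_bV_b\le\lambda\|y(\pi)\|_1.\tag{7}$$

Fix $b$, and let $\hat Z_b$ be the current conditional mean of $Z_b$. It is a martingale whose final second moment is $V_b$. Halt the policy as soon as $|\hat Z_b|>1$, or when its next pick would raise $v_b$ above $1/2$. Let $\mathcal E$ be the event of halting. Any run that would pick $b$ is halted first. Under the prior $P$, the inequalities of Doob and Markov give
$$P(\mathcal E)\le V_b+2V_b=3V_b.$$

Let $P'$ be the law of the field given $Z_b=s$. Consider a step before halting at which item $a$ is picked. Let $\rho$ be the current conditional correlation of $Z_a$ and $Z_b$. The step raises $v_b$ by $\Delta=\rho^2(1-v_b)$. Since $v_b\le1/2$ both before and after the step, we have $\rho^2\le2\Delta$ and $\rho^2\le1/2$.

After standardization, the observation has law $N(0,1)$ under $P$ and law $N(\rho\zeta,1-\rho^2)$ under $P'$, where
$$\zeta=\frac{s-\hat Z_b}{\sqrt{1-v_b}},\qquad\zeta^2\le4(s^2+1).$$
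Squared Hellinger distance is at most Kullback–Leibler divergence, and $-\ln(1-x)\le2x$ on $[0,1/2]$. Thus this step has
$$H^2\le\tfrac12\big(\rho^2\zeta^2-\rho^2-\ln(1-\rho^2)\big)\le\tfrac12\rho^2(\zeta^2+1)\le(4s^2+5)\Delta.$$
The increments $\Delta$ have expected sum at most $V_b$ under $P$. Lemma 3 now gives
$$\Pr[b\in E(\pi)\mid Z_b=s]\le P'(\mathcal E)\le(16s^2+29)V_b.$$

Finally, $\mathbb E[\exp(Z_b^2/4)]=\sqrt2$, so Jensen's inequality gives $\mathbb E[Z_b^2\mid\Phi_b=o]\le4\ln(\sqrt2/p)$. Averaging over $s$ given $\Phi_b=o$ yields
$$z_b(\pi)\le\big(64\ln(1/p)+52\big)V_b.$$
Sum over $b$ and apply (7). $\Box$

**Example 2.** The bound is tight up to a factor logarithmic in the bound itself. Fix $1\le L\le N/2$, and put $\rho=\sqrt{L/N}$ and $\tau=\sqrt{2\ln N}/\rho$. For $i=1,\dots,N$, let $Z_i=\rho Z_0+\sqrt{1-\rho^2}\,\xi_i$, where $Z_0$ and the $\xi_i$ are independent standard normals. Let the states indicate the events $Z_0>\rho\tau$ and $Z_i>\tau$.

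Then $\lambda\le L+2$ and $\ln(1/p)=O(\tau^2)$, so Theorem 4 gives $\Lambda=O(N\log N)$. Now pick item $0$, and pick all other items if $Z_0>\rho\tau$. This event has probability at most $1/N$, and probability at least $1/2$ given $Z_i>\tau$. Hence $\Lambda\ge N/4$. By Theorem 2, the lower bound carries over to hard budgets in the limit of many independent copies, and these have the same $\lambda$ and $p$.

## 8. Conclusion

For every prior and matroid, additive utilities determine the worst-case ex ante adaptivity gap up to a factor of six, and ordinary greedy achieves the upper bound. Bounding the price of dependence therefore reduces to a question about the prior and the constraint alone: how reliably can a policy catch items in chosen states? Under cardinality constraints, we answered that question with explicit bounds for priors of bounded influence and for quantized Gaussian fields.

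We have not found the best constant in Corollary 1. For a single prior under a hard constraint, our bound is only an upper bound, and Proposition 3 shows that additive utilities do not characterize that case.
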